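# Point identification of the association between principal strata under nonlinear violations of principal ignorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuous intermediate variable, principal causal effects depend on the correlation $\rho$ between two potential intermediates that are never seen together. Wu and Antonelli proved that $\rho$ can be estimated consistently if principal ignorability fails and every other parameter of a linear Gaussian model is known. We remove the requirement that the other parameters be known. We keep a Gaussian copula and an additive outcome model, but leave the margins, regression functions and error distributions unspecified. We prove that $\rho$ is identified up to sign if and only if it is nonzero and, in at least one arm, the unobserved intermediate has a nonlinear effect on the normal score scale. No smoothness or moment conditions are needed. If the effect is nonlinear in both arms and the sign of $\rho$ is given, the principal causal effects are identified as well. We also prove posterior consistency under nonparametric priors and a Bernstein–von Mises theorem for parametric models. Finally, we find the exact identified set for $\rho$ under two relaxations of additivity.

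## 1. Introduction

Principal stratification [4] compares potential outcomes among units that share the same pair of potential values of a post-treatment variable. Each unit reveals only one member of the pair. An analysis must therefore supply two missing pieces: the dependence between the potential intermediates, and the effect of the unobserved one on the outcome.

For continuous intermediates, the usual solution is to fix a copula and its parameter $\rho$, and to eliminate the second piece by assuming principal ignorability [10, 21]. Auxiliary variables can replace principal ignorability once the joint distribution of the intermediates is given [7]. For binary intermediates, sharp sensitivity bounds under violations of principal ignorability have recently been obtained [3, 11].

A different strategy fits a joint model for the strata and the outcome, and estimates $\rho$ with the other parameters [2, 17]. Wu and Antonelli [20] analyzed this strategy in a linear Gaussian model. They showed that the posterior mode of $\rho$ is consistent when principal ignorability fails and all other parameters are known. With unknown outcome coefficients, they recover $\rho$ only under exact constraints on those coefficients. They leave open whether $\rho$ can be identified in a suitably restricted nonparametric outcome model. Antonelli et al. [1] identify association parameters together with a finite-dimensional outcome model, but their argument needs a continuous treatment.

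Related questions arise with measurement error. Reiersøl [13] showed that non-normality identifies a linear errors-in-variables model, and Schennach and Hu [15] obtained a nonlinear counterpart. Each arm of our problem resembles a regression with Berkson error, which has been treated through low-order conditional moments in parametric models [6, 19] and through instruments in nonparametric ones [14]. In those models the observed regressor has no direct effect on the outcome. Here it may affect both the conditional mean and the conditional variance in unknown ways, so neither can be used to learn $\rho$.

In this article we show that the outcome model need not be known. Our main result, Theorem 1, is a necessary and sufficient condition for identification of $|\rho|$ in an additive nonparametric model. For $\rho\neq0$, identification fails only when the unobserved intermediate acts linearly on the normal score scale, as it does in the model of [20]. Even a linear outcome model identifies $|\rho|$ once the relevant margin is non-normal. Theorems 2 and 3 are the counterparts of the consistency and asymptotic variance theorems of [20] with all parameters unknown. Proposition 1 shows what remains without additivity. Proofs are in Appendix A.

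## 2. Notation and earlier results

### 2.1. Notation and estimands

The data $\mathcal D$ are $n$ independent copies of $(X,T,S,Y)$, consisting of covariates in $\mathbb R^p$, a binary treatment, an intermediate and an outcome. We assume $S=S(T)$ and $Y=Y(T)$, and write $U=(S(0),S(1))$. For integrable potential outcomes, the principal causal effects are
$$PCE(u,x)=E\{Y(1)-Y(0)\mid U=u,X=x\},\qquad PCE(u)=E\{Y(1)-Y(0)\mid U=u\}.$$
Two standard assumptions are in force throughout.

**Assumption 1 (Treatment Ignorability).** $T$ is independent of $(U,Y(0),Y(1))$ given $X$.

**Assumption 2 (Positivity).** $0<P(T=1\mid X)<1$ almost surely.

The *identified set* of a quantity consists of its values over all specifications in the model that generate the true law of $(X,T,S,Y)$. The quantity is *identified* if this set is a single point. Functions that agree almost everywhere are regarded as equal.

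### 2.2. The linear Gaussian model

Principal ignorability says that $E\{Y(t)\mid U,X\}$ does not depend on $S(1-t)$. Wu and Antonelli study its failure in the model
$$Y\mid U,X,T=t\sim N(\lambda_t+\beta_{t0}S(0)+\beta_{t1}S(1)+\gamma^TX,\ \sigma_y^2),\tag{1}$$
where $U\mid X$ is bivariate normal with means linear in $X$, constant variances and correlation $\rho$.

Their Theorem 1 states that the posterior mode of $\rho$ is consistent if $(\beta_{01},\beta_{10})\ne(0,0)$ and all parameters except $\rho$ are known. Their Theorem 2 approximates the posterior variance under the same conditions. Without such knowledge, Model (1) has twelve parameters besides the covariate coefficients, and the data determine only ten functions of them.

Any larger model inherits this failure at the distributions belonging to Model (1). We ask what happens at the other distributions.

## 3. On identifying $\rho$ when the outcome model is unknown

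### 3.1. An additive nonparametric model

Let $F_t(\cdot\mid x)$ be the conditional distribution function of $S(t)$, assumed continuous. Define the normal scores $Z_t=\Phi^{-1}\{F_t(S(t)\mid X)\}$. Our model is
$$\begin{aligned}
&(Z_0,Z_1)\mid X\ \text{ is standard bivariate normal with correlation }\rho\in(-1,1),\\
&Y(t)=f_t(Z_t,X)+g_t(Z_{1-t},X)+\sigma_t(Z_t,X)V_t+\epsilon_t,\qquad t=0,1.
\end{aligned}\tag{2}$$
Given $X$, the pair $(Z_0,Z_1)$, the variable $V_t$ and the error $\epsilon_t$ are mutually independent, and $V_t$ is standard normal. The functions $f_t,g_t,\sigma_t$ are arbitrary measurable functions. The margins and the conditional laws of $\epsilon_t$ given $X$ are also unknown, and nothing links the outcome models of the two arms.

Given $X$, the variables $S(t)$ and $Z_t$ determine each other almost surely. Additivity in the scores is therefore the same as additivity in the intermediates. The term $\sigma_tV_t$, which may be zero, allows heteroscedasticity in the observed intermediate. Principal ignorability corresponds to constant $g_t(\cdot,x)$, and Model (1) has affine $g_t(\cdot,x)$.

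### 3.2. Identification of the association parameter

The following condition turns out to decide the problem.

**Assumption 3 (Nonlinear Unobserved Effect).** $\rho\ne0$ and, for at least one $t$, the function $g_t(\cdot,X)$ is not affine with positive probability.

This concerns unobserved quantities, but within Model (2) it is equivalent to a property of the observed distribution.

**Definition 1.** Arm $t$ is *uninformative at $x$* if there are a law $Q$ and measurable functions $m$ and $\omega\ge0$ such that, for almost every $s$, the law of $Y$ given $(S,T,X)=(s,t,x)$ is the convolution $Q*N(m(s),\omega(s))$. Otherwise it is *informative at $x$*.

For example, an arm is informative if a conditional cumulant of $Y$ of order three or more exists and varies with $s$.

**Theorem 1.** *Under Model (2), the following hold.*

*(i) For almost every $x$, arm $t$ is informative at $x$ if and only if $\rho\ne0$ and $g_t(\cdot,x)$ is not affine.*

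*(ii) If Assumption 3 holds, the identified set for $\rho$ is $\{-\rho,\rho\}$. If it fails, the identified set is $(-1,1)$.*

*(iii) Suppose the sign of $\rho$ is given. At almost every $x$ where arm $t$ is informative, $f_t(\cdot,x)$, $g_t(\cdot,x)$ and $\sigma_t^2(\cdot,x)$ are identified up to additive constants, and the law of $Y(t)$ given $U$ and $X=x$ is identified. If both arms are informative at almost every $x$, then $PCE(u,x)$ and $PCE(u)$ are identified.*

Thus the data either determine $|\rho|$ or say nothing about it. The ambiguity of sign comes from replacing $\rho$ by $-\rho$ and $g_t(z,x)$ by $g_t(-z,x)$. It is removed by the restriction $\rho>0$, which is also used in [20].

A quadratic effect shows where the information comes from. Omit covariates, let $g_t(z)=az^2+bz$ with $a\ne0$, and suppose $\epsilon_t$ has four moments. Put $A=a(1-\rho^2)$ and $c^2=\rho^2/(1-\rho^2)$. The third and fourth cumulants of $Y(t)$ given $Z_t=z$ are quadratic in $z$, with leading coefficients $k_3=24A^3c^2$ and $k_4=192A^4c^2$. Hence, for $\rho\ne0$,
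$$\frac{\rho^2}{1-\rho^2}=\frac{64\,k_3^4}{3\,k_4^3},$$
whatever $f_t$, $\sigma_t$ and the error law may be. Theorem 1 shows that every nonaffine function carries such information, and that its form need not be known.

### 3.3. Linear outcome models with non-normal intermediates

Nonlinearity in Assumption 3 is measured on the normal score scale, so it can come entirely from the margins.

**Corollary 1.** *In Model (2), suppose that $Y(t)=\lambda_t+\beta_{t0}S(0)+\beta_{t1}S(1)+\gamma^TX+\epsilon_t$, and that $S(t)-\alpha^TX$ has a distribution $F_t$ not depending on $X$. Let $\rho\ne0$, and suppose that for some $t$ we have $\beta_{t,1-t}\ne0$ and $F_{1-t}$ is not normal. Then $|\rho|$ is identified. If $F_{1-t}$ is not symmetric about any point, then $\rho$ itself is identified among linear outcome models.*

In particular, the obstruction in Model (1) does not arise when the relevant margin is bounded or skewed.

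## 4. Posterior inference with all parameters unknown

Asterisks denote true values, and $P^*$ is the true observed law. The law of $(X,T)$ cancels from the posterior, so we hold it fixed at the truth. We assume $\rho^*>0$.

### 4.1. Nonparametric priors

Consider the specifications $\theta$ in Model (2) with the following properties.

- The correlation $\rho$ lies in $[0,1)$.
- Given $X$, the residual $S(t)-m_t(X)$ has a continuous distribution $F_t$ and $\epsilon_t$ has a distribution $Q_t$. Neither depends on $X$, and they are otherwise unrestricted.
- The functions $m_t,f_t,g_t,\sigma_t$ belong to fixed families that are uniformly bounded and equicontinuous on each compact set.

Let $\Pi$ be a prior on a collection of such specifications whose observed laws $P_\theta$ have a common dominating measure. Write $KL$ for Kullback–Leibler divergence.

**Theorem 2.** *Suppose the truth satisfies Model (2) and Assumption 3, and that $\Pi\{\theta:KL(P^*,P_\theta)<\delta\}>0$ for all $\delta>0$. Then, for every $\delta>0$,*
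$$\Pi(|\rho-\rho^*|>\delta\mid\mathcal D)\to0\quad\text{almost surely}.$$

The posterior mean and median of $\rho$ are therefore consistent. One informative arm suffices, and the prior may put mass on unidentified specifications. With Gaussian strata, Gaussian errors and uniformly Lipschitz functions, the condition on $\Pi$ holds whenever the truth is in the support of the prior; see Appendix A.2.1.

### 4.2. Parametric priors

Now index the margins by a vector $\eta$, retain the Gaussian copula, and let
$$Y\mid U,X,T=t\sim N(\beta^TL_t(U,X),\sigma_y^2).\tag{3}$$
Each entry of $L_t$ is a known function of $(S(0),X)$ or of $(S(1),X)$, so this is a submodel of (2). The parameter $\theta=(\rho,\eta,\beta,\sigma_y^2)$ ranges over a compact set on which $0<\rho<1$ and $\sigma_y^2>0$, and $\theta^*$ is an interior point.

**Assumption 4 (Regularity).**

(a) The law of $(X,U)$ is continuous in $(\rho,\eta)$ in total variation and differentiable in quadratic mean at the truth. The law of $(X,T,S)$ identifies $\eta$ and has nonsingular Fisher information for it at $\eta^*$.

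(b) Under the truth, the entries of $L_0,L_1$ are square integrable, and $\beta^TL_0=\beta^TL_1=0$ almost surely only if $\beta=0$.

(c) For each $t$ and almost every $x$, the function $g=g_t^*(\cdot,x)$ is nonaffine and $C^2$, its derivative is square integrable under $N(0,1)$, and some open interval has a nonempty bounded preimage under $g$. One arm $t$ may be exempted if $L_t$ does not involve $S(1-t)$.

Part (c) covers Gaussian strata with polynomial effects of degree at least two. It also covers linear outcome models with log-normal intermediates and $\beta_{t,1-t}\neq0$. The exemption permits principal ignorability to be imposed in one arm.

**Theorem 3 (Asymptotic normality of the posterior).** *Under Model (3) and Assumption 4, the observed-data Fisher information $I$ at $\theta^*$ is nonsingular. If the prior has a density that is continuous and positive at $\theta^*$, then*
$$\big\|\Pi\{\sqrt n(\theta-\theta^*)\in\cdot\mid\mathcal D\}-N(\Delta_n,I^{-1})\big\|_{TV}\to0$$
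*in probability, where $\Delta_n$ converges in distribution to $N(0,I^{-1})$.*

The posterior of $\rho$ is thus approximately normal with variance $n^{-1}(I^{-1})_{\rho\rho}$. The order $n^{-1}$ found in [20] for known nuisance parameters survives their estimation. The same rate holds for $PCE(u,x)$, which is linear in $\beta$.

## 5. Partial identification when additivity fails

Model (2) is additive both in the error and in the two intermediates. The next result separates the roles of these restrictions.

**Proposition 1.** *Suppose the truth satisfies Model (2) and Assumption 3.*

*(i) Enlarge the model by replacing $g_t(Z_{1-t},X)+\epsilon_t$ with an arbitrary function $\Gamma_t(Z_{1-t},X,\epsilon_t)$. If the true conditional characteristic functions of the $\epsilon_t$ have no real zeros, the identified set for $\rho$ is $\{\tilde\rho:|\rho|\le|\tilde\rho|<1\}$.*

*(ii) If instead $f_t+g_t$ is replaced with an arbitrary function of $(Z_0,Z_1,X)$, the identified set is $(-1,1)$.*

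By (i), the value of $|\rho|$ obtained from Model (2) remains a sharp lower bound when the error distribution may depend on the unobserved intermediate. Part (ii) is a simple variant of the invariance argument in [20, Theorem 3]. It shows that some restriction on interactions is unavoidable.

## 6. Discussion

The question raised in [20] about nonparametric outcome models has a positive answer under additivity, and Theorem 1 describes exactly when. In the linear Gaussian case, outside knowledge or constraints remain necessary. Under Assumption 3, no coefficient needs to be known or constrained.

The conclusions rely on the Gaussian copula, and we have not treated other copula families. Theorem 2 gives no rate, and it covers Gaussian process priors only after restriction to an equicontinuous family. Theorem 3 is pointwise in the truth. Close to Model (1) we expect identification to be weak, so partial identification regions should remain useful in moderate samples. Inference that is valid uniformly across the two regimes is an open problem.

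## Appendix A: Proofs

### A.1. Proofs relating to identification

Write $\varphi_c$ for the $N(0,c^2)$ density and $\hat p(\xi)=\int e^{-i\xi x}p(x)\,dx$. *Quadratic* means equal almost everywhere to a polynomial of degree at most two.

Let $\mathcal E$ be the class of entire functions of order at most two. We use two classical facts [9]. A quotient of members of $\mathcal E$ belongs to $\mathcal E$ if it is entire. By Hadamard's theorem, a zero-free member of $\mathcal E$ is the exponential of a quadratic. Hadamard's theorem is a familiar tool in decomposition problems, going back to Cramér's theorem on the normal law; see [5] for its use in deconvolution with unknown noise.

#### A.1.1. Three lemmas

**Lemma 1.** *Let $u:\mathbb R\to\mathbb C$ be measurable. If, for all small $v>0$, $e^{vu}$ agrees almost everywhere with a quotient of members of $\mathcal E$, then $u$ is quadratic.*

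*Proof.* Call the quotient $M_v$. For every $n$, the identity $M_v=(M_{v/n})^n$ holds almost everywhere on $\mathbb R$, and hence between meromorphic functions. The order of any zero or pole of $M_v$ is then divisible by every $n$, so there are none. Thus $M_v=e^{q_v}$ with $q_v$ quadratic.

Fix $v$ and put $u_0=u-q_v/v$. The function $nq_{v/n}-q_v$ is continuous with values in $2\pi i\mathbb Z$, so it is constant. Hence $e^{vu_0/n}$ is almost everywhere constant. For $s,s'$ outside one null set, $u_0(s)-u_0(s')\in(2\pi in/v)\mathbb Z$ for all $n$. Therefore $u_0$ is constant. ∎

**Lemma 2.** *Let $p_1$ be integrable, let $|p_2|\le\varphi_c$, and suppose*
$$\hat p_1(\xi)=r\,e^{-A\xi^2-iB\xi}\hat p_2(\xi)$$
*for complex constants $r,A,B$. Assume either that $\operatorname{Re}A>0$, or that $A\neq0$ is purely imaginary and $B$ is real. Then $p_1$ agrees almost everywhere with a member of $\mathcal E$.*

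*Proof.* Almost everywhere,
$$p_1(x)=r(4\pi A)^{-1/2}\int\exp\{-(x-y-B)^2/(4A)\}\,p_2(y)\,dy.$$
In the first case this is the convolution theorem. In the second it is the formula for the free Schrödinger propagator on $L^1\cap L^2$ [12, Section IX.7]. Since $\operatorname{Re}(1/A)\ge0$, the integrand at complex $x$ is bounded by $\exp\{C(1+|x|)^2+C(1+|x|)|y|\}\varphi_c(y)$. The integral is therefore entire and bounded by $\exp\{C'(1+|x|)^2\}$. ∎

The next lemma is the main step. Let $W$ and $V$ be standard normal, independent of each other and of the errors.

**Lemma 3.** *Let $c>0$ and $\tilde c\ge0$, and let all functions below be real and measurable, with $h$ not affine. Suppose that, for almost every $s$,*
$$f(s)+h(cs+W)+\sigma(s)V+\epsilon\ \overset d=\ \tilde f(s)+\tilde h(\tilde cs+W)+\tilde\sigma(s)V+\tilde\epsilon.$$
*Then $\tilde c=c$, and $\tilde h-h$, $\tilde f-f$ and $\tilde\sigma^2-\sigma^2$ are constant. Moreover, $f(s)+h(y)+\sigma(s)V+\epsilon$ and $\tilde f(s)+\tilde h(y)+\tilde\sigma(s)V+\tilde\epsilon$ have the same law for almost every $(s,y)$.*

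*Proof.* It suffices to treat $\tilde c>0$. Indeed, if $\tilde c=0$, absorb $\tilde h(W)$ into the error and replace $(\tilde c,\tilde h)$ by $(c,0)$. The result for positive $\tilde c$ then makes $h$ constant, a contradiction.

For real $v$, define
$$H_v(z)=\int e^{ivh(y)}\varphi_1(y-z)\,dy,\qquad p_v(x)=e^{ivh(x/c)}\varphi_c(x).$$
The function $H_v$ is entire, and
$$|H_v(z)|\le e^{(\operatorname{Im}z)^2/2},\qquad\int e^{zx}p_v(x)\,dx=e^{c^2z^2/2}H_v(cz).\tag{4}$$
In particular $H_v\in\mathcal E$, and $H_v\not\equiv0$ by Fourier uniqueness. Define $\tilde H_v$ and $\tilde p_v$ likewise.

Let $\psi,\tilde\psi$ be the characteristic functions of the errors. Until Step 4, take $|v|$ small enough that neither vanishes. With $d=f-\tilde f$ and $w=\sigma^2-\tilde\sigma^2$, the hypothesis gives
$$\tilde\psi(v)\tilde H_v(\tilde cs)=\psi(v)\exp\{ivd(s)-v^2w(s)/2\}H_v(cs)\quad\text{for almost every }s.\tag{5}$$

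*Step 1: $d$ and $w$ are quadratic.* By (5), $\exp(ivd-v^2w/2)$ is a quotient of members of $\mathcal E$. Taking the ratio and the product of these functions at $v$ and $-v$ shows the same for $e^{2ivd}$ and $e^{-v^2w}$. Lemma 1 gives
$$d(s)=d_2s^2+d_1s+d_0,\qquad w(s)=w_2s^2+w_1s+w_0,$$
with real coefficients. If $d_2\ne0$, translate $s$ so that $d_1=0$. This translates the functions in the lemma and does not affect its conclusions.

Set
$$A_v=\tfrac12(\tilde c^2-c^2)+ivd_2-\tfrac12v^2w_2,\qquad B_v=ivd_1-\tfrac12v^2w_1.$$
Identity (5) now extends to all complex $s$. Taking $s=-i\xi$ and using (4), we obtain
$$\widehat{\tilde p_v}(\xi)=r(v)\,e^{-A_v\xi^2-iB_v\xi}\,\hat p_v(\xi),\qquad r(v)\ne0.\tag{6}$$
We will show that $A_v$ and $B_v$ vanish identically. In Steps 2 and 3, suppose otherwise.

*Step 2: one of $h,\tilde h$ is quadratic.* First let $A_v\not\equiv0$. Then one of three cases holds for all small $v>0$: $\operatorname{Re}A_v>0$; $\operatorname{Re}A_v<0$; or $A_v=ivd_2\ne0$. In the third case $d_1=0$, so $B_v$ is real. In the first and third cases, Lemma 2 gives $\tilde p_v\in\mathcal E$. In the second, solving (6) for $\hat p_v$ gives $p_v\in\mathcal E$. Dividing by the Gaussian density and applying Lemma 1 shows that $\tilde h$ or $h$ is quadratic.

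Now let $A_v\equiv0$, so that $\tilde c=c$. If $d_1=0$, then $B_v$ is real and $\tilde p_v(x)=r(v)p_v(x-B_v)$. Taking moduli forces $B_v=0$, which we have excluded. So $d_1\ne0$. The claim of this step is symmetric in the two specifications, and we may assume $d_1>0$.

For small $v>0$, both $\hat p_v(\xi)$ and $e^{vd_1\xi}\hat p_v(\xi)$ are square integrable, by (6). Hence
$$G_v(z)=\frac1{2\pi\varphi_c(z)}\int e^{i\xi z}\hat p_v(\xi)\,d\xi$$
is holomorphic on the strip $\Omega_v=\{-vd_1<\operatorname{Im}z<0\}$. Plancherel's theorem and (6) give the following limits, locally in $L^2(dx)$:
$$\lim_{y\downarrow0}G_v(x-iy)=e^{ivh(x/c)},\qquad
\lim_{\lambda\uparrow1}G_v(x-\lambda B_v)=C_v\,e^{iv\tilde h(x/c)-B_vx/c^2},\tag{7}$$
where $C_v\ne0$.

By the first limit, $G_v-G_{v/2}^2$ tends to zero locally in $L^1$ at the real axis. Its extension by zero satisfies the Cauchy–Riemann equations weakly across the axis, so it is holomorphic and vanishes identically. Fix $v$ and put $v_j=2^{-j}v$ and $b_j=B_{v_j}$. Iterating gives $G_v=(G_{v_j})^{2^j}$ on $\Omega_{v_j}$.

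For $j\ge1$, the line $\mathbb R-b_j$ lies inside $\Omega_v$. Apply the second limit in (7) at $v_j$, along a subsequence converging almost everywhere, and raise it to the power $2^j$. This yields
$$G_v(x-b_j)=C_{v_j}^{2^j}\exp\{iv\tilde h(x/c)-2^jb_jx/c^2\}.$$
Comparing $j$ with $j+1$ eliminates $\tilde h$. Note that
$$2^jb_j-2^{j+1}b_{j+1}=-vv_jw_1/4,\qquad \delta_j:=b_j-b_{j+1}=id_1v_j/2+O(v_j^2).$$
By the identity theorem, the meromorphic function $\Lambda=G_v'/G_v$ therefore satisfies
$$\Lambda(z+\delta_j)-\Lambda(z)=-vv_jw_1/(4c^2)$$
on the strip where $z$ and $z+\delta_j$ both lie in $\Omega_v$. Divide by $\delta_j$ and let $j\to\infty$. It follows that $\Lambda'$ is constant, so $G_v$ is the exponential of a quadratic. By (7), so is $e^{ivh(x/c)}$. This holds for all small $v>0$, and Lemma 1 shows that $h$ is quadratic.

*Step 3: the quadratic case.* If $h(y)=ay^2+by+\text{const}$, a Gaussian integral gives
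$$H_v(z)=C'_v\exp\left\{\frac{iv(az^2+bz)}{1-2iav}\right\},\qquad C_v'\ne0.\tag{8}$$
By (4) and (6), $\widehat{\tilde p_v}$ is then the exponential of a quadratic. It is square integrable, so the leading coefficient has negative real part. Thus $\tilde p_v$ is also the exponential of a quadratic, and $\tilde h$ is quadratic by Lemma 1. The argument is symmetric, so by Step 2 both $h$ and $\tilde h$ are quadratic.

Write $\tilde a,\tilde b$ for the coefficients of $\tilde h$. Insert (8) in (5) and compare the coefficients of $s^2$ and $s$ in the exponents:
$$\frac{\tilde a\tilde c^2}{1-2i\tilde av}-\frac{ac^2}{1-2iav}=d_2+\frac{ivw_2}2,\qquad
\frac{\tilde b\tilde c}{1-2i\tilde av}-\frac{bc}{1-2iav}=d_1+\frac{ivw_1}2.$$
These hold on an interval, so they are identities between rational functions of $v$. Since $h$ is not affine, $a\ne0$, and the pole at $v=1/(2ia)$ must cancel. The first identity forces $\tilde a=a$ and $\tilde c=c$, and the second then forces $\tilde b=b$. Both left sides vanish, so $A_v\equiv B_v\equiv0$. This is the desired contradiction.

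*Step 4: conclusion.* We now have $\tilde c=c$, $d=d_0$ and $w=w_0$. By (6), $e^{iv(\tilde h-h)}$ is constant for every small $v$. As in Lemma 1, $\tilde h-h$ equals a constant $\kappa$. Identity (5) holds for all real $v$, and $H_v\not\equiv0$. Therefore
$$\tilde\psi(v)e^{iv\kappa}=\psi(v)e^{ivd_0-v^2w_0/2}\quad\text{for all }v,$$
which is the last assertion of the lemma. ∎

#### A.1.2. Proof of Theorem 1

By Assumptions 1 and 2, the observed law determines, for almost every $x$, both margins and the laws of $Y(t)$ given $Z_t=s$ and $X=x$. Conversely, these and the law of $(X,T)$ determine the observed law.

Put $\tau=\sqrt{1-\rho^2}$. Given $Z_t=s$, the missing score is distributed as $\rho s+\tau W$. The conditional law of $Y(t)$ therefore has the form in Lemma 3, with
$$c=\rho/\tau,\qquad h(y)=g_t(\tau y,x).$$
The map $\rho\mapsto c$ is odd and strictly increasing. Replacing $(c,h)$ by $(-c,h(-\cdot))$ leaves the law unchanged, so Lemma 3 applies to either sign after reflection.

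(i) If $c=0$ or $h$ is affine, then $h(cs+W)$ is a function of $s$ plus a variable whose law is free of $s$. The arm is then uninformative. Conversely, an uninformative arm has a second representation with $\tilde h=0$. If $c\ne0$ and $h$ were not affine, Lemma 3 would make $h$ constant, a contradiction.

(ii) Under Assumption 3, apply Lemma 3 in an informative arm. Any specification with the same observed law has $|\tilde\rho|=|\rho|$. Reflection in both arms attains $-\rho$.

If Assumption 3 fails, use the decomposition in (i) to absorb $g_t$ into $f_t$ and $\epsilon_t$ in both arms. The resulting specification has $\tilde g_0=\tilde g_1=0$, and it gives the same observed law for every $\tilde\rho$.

(iii) With the sign fixed, $\tilde\rho=\rho$, and the claims about arm $t$ are those of Lemma 3. The margins and $\rho$ determine the law of $(U,X)$. Together with the conditional laws of $Y(0)$ and $Y(1)$, this determines both principal causal effects. ∎

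#### A.1.3. Proof of Corollary 1

Let $R=F_{1-t}^{-1}\circ\Phi$. Up to a function of $x$, we have $g_t(z,x)=\beta_{t,1-t}R(z)$. The function $R$ is affine exactly when $F_{1-t}$ is normal, so Theorem 1 identifies $|\rho|$.

Suppose a linear specification with correlation $-\rho$ gives the same observed law. Reflection and Theorem 1(iii) imply that $\tilde\beta_{t,1-t}R(-z)-\beta_{t,1-t}R(z)$ is constant. Hence $R(-z)=\kappa R(z)+C$ for some constants $\kappa,C$. Applying this twice gives $\kappa^2=1$, and monotonicity gives $\kappa=-1$. Thus $F_{1-t}$ is symmetric about $C/2$. ∎

### A.2. Proofs relating to the posterior distribution

#### A.2.1. Proof of Theorem 2

Schwartz's theorem [16] states that, under our Kullback–Leibler condition, the posterior probability of every weak neighborhood of $P^*$ tends to one almost surely. It therefore suffices to show that weak convergence $P_{\theta_k}\to P^*$ implies $\rho_k\to\rho^*$.

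Take a subsequence along which $\rho_k\to\rho_\infty\in[0,1]$. By the Arzelà–Ascoli theorem, we may assume that $m_{t,k},f_{t,k},g_{t,k},\sigma_{t,k}$ converge locally uniformly. In arm $t$, the law $P_{\theta_k}$ is generated by
$$\begin{aligned}
S&=m_{t,k}(X)+F_{t,k}^{-1}\{\Phi(Z)\},\\
Y&=f_{t,k}(Z,X)+g_{t,k}\big(\rho_kZ+\sqrt{1-\rho_k^2}\,W,X\big)+\sigma_{t,k}(Z,X)V+Q_{t,k}^{-1}(R).
\end{aligned}\tag{9}$$
Here $Z,W,V$ are standard normal and $R$ is uniform on $(0,1)$. They are independent of each other and of $(X,T)$.

The laws of $(S,Y)$ in each arm are tight. So are the terms involving $m,f,g,\sigma$, by local uniform boundedness. Hence $(F_{t,k})_k$ and $(Q_{t,k})_k$ are tight, and converge weakly along a further subsequence. Their quantile functions then converge almost everywhere. Thus (9) converges almost surely to a representation of the same form, whose law must be $P^*$.

Under $P^*$, the conditional distributions of $S$ are continuous. So each limiting $F_t$ is continuous, and $Z$ is the normal score of $S$. If $\rho_\infty=1$, the limiting representation makes both arms uninformative, contradicting Assumption 3 and Theorem 1(i). Otherwise it belongs to Model (2), and Theorem 1(ii) gives $\rho_\infty=\rho^*$. ∎

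For the example following the theorem, let $F_t$ and $Q_t$ be nondegenerate normal laws, let $\sigma_t=0$, and assume $E\|X\|^2<\infty$. Suppose $m_t,f_t,g_t$ have uniformly bounded Lipschitz constants and values at the origin. The divergence $KL(P^*,P_\theta)$ is at most the divergence between the laws of $(X,T,U,Y)$. The latter is a sum of expected divergences between normal laws. By dominated convergence, it tends to zero when the scalar parameters converge to their true values and the functions converge locally uniformly. Every $\theta^*$ in the support of $\Pi$ for this topology therefore satisfies the Kullback–Leibler condition.

#### A.2.2. Proof of Theorem 3

We apply [18, Theorem 10.1]. For a prior as in our statement, it gives the stated conclusion under three conditions: differentiability in quadratic mean at $\theta^*$, uniformly consistent tests of $\theta^*$ against $\{\|\theta-\theta^*\|\ge\delta\}$ for every $\delta>0$, and nonsingularity of $I$.

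*Differentiability.* The law of $(X,T,U)$ is differentiable in quadratic mean by Assumption 4(a). So is the conditional Gaussian regression, because its covariates are square integrable. Their product, the law of $(X,T,U,Y)$, is then differentiable, and the scores add. This property is preserved under measurable maps, with the score replaced by its conditional expectation [8]. It therefore holds for the observed data.

*Tests.* If $P_\theta=P^*$, then $\eta=\eta^*$ by Assumption 4(a). Theorem 1 identifies $\rho$ and the conditional outcome laws. In an exempted arm, the conditional outcome law is observed directly. Assumption 4(b) now gives $\theta=\theta^*$.

The map $\theta\mapsto P_\theta$ is continuous in total variation. Thus $\{P_\theta:\|\theta-\theta^*\|\ge\delta\}$ is compact and excludes $P^*$. It is covered by finitely many sets $\{P:|P(E_j)-P^*(E_j)|>\delta_j\}$ with $\delta_j>0$. The empirical frequencies of the events $E_j$ give the required tests.

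*Nonsingularity.* We drop asterisks. Suppose that the observed score vanishes in a direction $(\dot\rho,\dot\eta,\dot\beta,\lambda)$, where $\lambda$ is the component for $\sigma_y^2$. Conditioning on $(X,T,S)$ and using Assumption 4(a) gives $\dot\eta=0$.

Fix an arm satisfying Assumption 4(c), and fix $x$ outside a null set. Write $\dot\beta^TL_t=d(Z_t)+k(Z_{1-t})$, where $d$ and $k$ are square integrable under $N(0,1)$. At $Z_t=z$ and $Z_{1-t}=y$, the complete-data score is
$$\dot\rho\,\partial_\rho\log\varphi_\tau(y-\rho z)+\{d(z)+k(y)\}\frac{\epsilon}{\sigma_y^2}+\lambda\frac{\epsilon^2-\sigma_y^2}{2\sigma_y^4},$$
where $\tau=\sqrt{1-\rho^2}$ and $\epsilon$ is the regression error. Its product with $e^{ivY}$ has conditional mean zero given $Z_t=z$.

Integrate out $\epsilon$, and then integrate by parts using
$$\partial_\rho\varphi_\tau(y-\rho z)=-\partial_y\{\tau^{-2}(z-\rho y)\varphi_\tau(y-\rho z)\}.$$
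After cancelling nonzero factors, we obtain
$$\int e^{ivg(y)}\Big\{\frac{\dot\rho(z-\rho y)g'(y)}{\tau^2}+k(y)+d(z)+\frac{iv\lambda}2\Big\}\varphi_\tau(y-\rho z)\,dy=0\tag{10}$$
for almost every $z$ and all $v\neq0$. By continuity it also holds at $v=0$.

At $v=0$, (10) expresses $d$ through Gaussian integrals of $k$, $g'$ and $yg'$. By the Cauchy–Schwarz inequality, these integrals are entire in $z$ and bounded by $\exp\{C(1+|z|^2)\}$. So $d\in\mathcal E$, and (10) extends to complex $z$.

We next show that $d$ is affine. For real $z$, let $\mu_z$ be the image under $g$ of the measure $\varphi_\tau(y-\rho z)\,dy$. Let $\nu_z$ be the image of the same measure weighted by $\dot\rho(z-\rho y)g'(y)/\tau^2+k(y)$. Fourier uniqueness in (10) gives, in the sense of distributions,
$$\nu_z+d(z)\mu_z-(\lambda/2)\mu_z'=0.\tag{11}$$

Consider the interval in Assumption 4(c). The function $g$ takes values both inside and outside it, so it takes every value in some subinterval. By Sard's theorem, one of these values is regular. Boundedness of the preimage and the inverse function theorem give a neighborhood $J$ of that value whose preimage consists of finitely many $C^2$ inverse branches $y_1<\dots<y_m$, with $m\ge1$.

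On $J$, the measure $\mu_z$ has the $C^1$ density $\sum_j\varphi_\tau(y_j-\rho z)|y_j'|$, and $\nu_z$ has the corresponding weighted density. Choose a point of $J$ at which (11) holds between densities for all rational $z$. Cancelling $e^{-\rho^2z^2/(2\tau^2)}$ gives
$$d(z)\sum_{j=1}^m a_je^{\rho y_jz/\tau^2}=\sum_{j=1}^m\ell_j(z)e^{\rho y_jz/\tau^2},$$
where $a_j>0$ and the $\ell_j$ are affine. This extends to all complex $z$.

For $|\operatorname{Re}z|\ge K$ with $K$ large, one extreme exponential dominates the sum on the left, so $|d(z)|\le C(1+|z|)$. The Phragmén–Lindelöf principle, applied to $d(z)/(z+K+1)$, extends this bound to the strip $|\operatorname{Re}z|\le K$. Liouville's theorem gives $d(z)=d_0+d_1z$.

Finally, put
$$a=\dot\rho g'/\tau^2+d_1,\qquad k_0(y)=k(y)+d_0-\dot\rho\rho yg'(y)/\tau^2,\qquad q=e^{ivg}\varphi_\tau.$$
Equation (10) becomes $\int(za+k_0+iv\lambda/2)\,q\,e^{\rho zy/\tau^2}dy=0$. Both $aq$ and $k_0q$ are integrable, and $aq$ is $C^1$. Fourier uniqueness along imaginary $z$ therefore yields
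$$(\tau^2/\rho)(aq)'=(k_0+iv\lambda/2)\,q\quad\text{almost everywhere}.\tag{12}$$
Divide by $q$ and take imaginary parts for some $v\ne0$. The result is
$$\dot\rho\,(g')^2+\tau^2d_1g'=\rho\lambda/2.$$
Since $g'$ is continuous and nonconstant, it takes infinitely many values. Hence $\dot\rho=d_1=\lambda=0$. Then (12) gives $k=-d_0$, so $\dot\beta^TL_t=0$.

In an exempted arm, the remaining score $\dot\beta^TL_t\,\epsilon/\sigma_y^2$ is a function of the observed data, so $\dot\beta^TL_t=0$ there too. Assumption 4(b) gives $\dot\beta=0$, and $I$ is nonsingular. ∎

### A.3. Proof of Proposition 1

(i) For $|\tilde\rho|\ge|\rho|$, put $\kappa=\rho/\tilde\rho$. Let the scores have correlation $\tilde\rho$, and replace $Z_{1-t}$ in $g_t$ by $\kappa Z_{1-t}+\sqrt{1-\kappa^2}\,W_t$. Here $W_t$ is an independent standard normal variable, included in the error argument of $\Gamma_t$. Given $Z_t=s$, the new argument of $g_t$ has law $N(\rho s,1-\rho^2)$. The observed law is therefore unchanged.

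For the converse, take a competing specification, and fix an informative arm and covariate value. We have $\tilde\rho\ne0$, since otherwise the arm would be uninformative. After reflections, assume $c,\tilde c>0$.

In the definitions of $\tilde H_v$ and $\tilde p_v$, replace $e^{iv\tilde h(y)}$ by $E\exp\{iv\Gamma_t(\tilde\tau y,x,\tilde\epsilon_t)\}$, and set $\tilde\psi=1$. This function has modulus at most one, so (4) remains valid and $|\tilde p_v|\le\varphi_{\tilde c}$. Identity (5) holds for all real $v$, and Step 1 of Lemma 3 applies unchanged.

Suppose $\tilde c<c$. Then $\operatorname{Re}A_v<0$ for small $v$, so Lemmas 2 and 1 show that the true $h$ is quadratic. Its leading coefficient $a$ is nonzero. Because $\psi$ has no zeros, (5) and (8) show that $\tilde H_v(\tilde cz)$ is the exponential of a quadratic in $z$ for every real $v$. Its $z^2$ coefficient has real part
$$\chi_v=-\frac{v^2w_2}2-\frac{2a^2v^2c^2}{1+4a^2v^2}.$$
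The bound in (4), applied on the real and imaginary axes, gives $-\tilde c^2/2\le\chi_v\le0$. Letting $v\to\infty$ forces first $w_2=0$ and then $c^2\le\tilde c^2$, a contradiction. Hence $|\tilde\rho|\ge|\rho|$.

(ii) For any $\tilde\rho\in(-1,1)$, let the scores have correlation $\tilde\rho$, and replace $Z_{1-t}$ in $g_t$ by
$$\rho Z_t+\sqrt{\frac{1-\rho^2}{1-\tilde\rho^2}}\,(Z_{1-t}-\tilde\rho Z_t).$$
Its conditional law given $Z_t=s$ is again $N(\rho s,1-\rho^2)$, so the observed law is unchanged. ∎
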